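# Convergence of Hyper-stochastic Normalization Using Arithmetic and Geometric Means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the iteration by which Shashua, Zass and Hazan normalize a non-negative super-symmetric array before factorizing it. Their convergence theorem needs a condition on the zero pattern of the array, and we prove it under the weakest possible one. The iteration converges whenever it is defined, and its limit is hyper-stochastic if and only if some hyper-stochastic array vanishes wherever the input does. Convergence is known from the relative entropy theory of iterative scaling. Our proof replaces that theory by a comparison of signs and two applications of the arithmetic-geometric means inequality, one over the indices of an entry and one over time.

## 1. INTRODUCTION

Our subject is the rescaling of an $n$-way affinity array so that each of its slices sums to one. Let $K^{(0)}\ge 0$ be indexed by the tuples $(i_1,\dots,i_n)\in[m]^n$, where $n\ge2$. Assume that it is *super-symmetric*, i.e., invariant under permutations of the $n$ positions, and that none of its slices vanishes. The clustering method of [15] begins with the iteration

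$$K^{(t+1)}_{i_1,\dots,i_n}=\frac{K^{(t)}_{i_1,\dots,i_n}}{\big(a^{(t)}_{i_1}\cdots a^{(t)}_{i_n}\big)^{1/n}},\qquad a^{(t)}_i=\sum_{i_2,\dots,i_n}K^{(t)}_{i,i_2,\dots,i_n}. \tag{1}$$

The main mathematical result of [15] (Proposition 2 and Appendix B there) asserts that the iterates tend to a *hyper-stochastic* array, meaning a non-negative array all of whose slice sums equal one.

Read literally, the assertion is false: Section 3 gives a $3\times3$ counterexample. Since the iteration preserves zeros, the support of $K^{(0)}$ must at least contain the support of a hyper-stochastic array. We call such an input *feasible*. We prove the assertion for every feasible input, and hence in every case in which it is true. The same argument proves convergence for all other inputs.

### 1.1 Previous Work on Iterative Scaling

For matrices, Sinkhorn and Knopp [16] determined when alternating row and column normalization has a doubly-stochastic limit. Its behavior on infeasible inputs is studied in [1, 4, 10]. Symmetry-preserving matrix iterations, such as eqn. 1 with $n=2$, are analyzed in [11, 12].

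The argument of [15] for general $n$ tracks a hyper-permanent, which is bounded and non-decreasing after the first step. When the hyper-permanent is positive, this shows that the slice sums tend to one. However, it can vanish on feasible inputs (Section 3), and the convergence of the entries requires a further argument.

Complete proofs come from relative entropy. Eqn. 1 is an instance of the generalized iterative scaling of Darroch and Ratcliff [7], whose theorem concerns the feasible case (see also [6]). One fixes a hyper-stochastic array, bounds from below the decrease of its divergence from the iterates, and then repeats the argument with a limit point in place of the fixed array.

Convergence without feasibility is due to Byrne [5], in whose work the iteration is known as SMART. The shortest route to it that we know is the mirror descent analysis of [2]. It introduces an entropic objective on the slice sums, proves relative smoothness by the log-sum inequality, and combines this with a three-point identity to get a descent estimate. Continuity properties of the divergence at the boundary then give convergence of the iterates. Recent work also relies on divergences: [8] extends mirror descent to non-commutative tensor scaling, and [14] handles infeasible targets for a determinantal iteration by summing relative entropies.

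### 1.2 What is Simplified

We use no divergence and no descent estimate, and we do not show that any quantity is monotone along the iteration. Instead we compare the slice sums with one vector, the *minimal cover*, which depends only on the support. The whole proof consists of Proposition 1 and Appendix A. It is about as long as the entropy argument for the feasible case alone, but it treats all inputs at once. Its only tools are the arithmetic-geometric means (AM-GM) inequality, the bound $\log y\le y-1$, and compactness.

Several ingredients have antecedents. Proposition 1 with the all-ones cover is the mass bound of [7, 15], and ratios of limiting to current marginals are used in a related way in [14]. The minimal cover solves a geometric program [9] dual to the minimization problem of [5], although we use no duality. Comparing time averages with the smallest element of a convex set recalls Pazy's work on contractions [13]. The comparison of signs adapts the classical uniqueness argument for log-linear models associated with Birch [3], and the conserved quantity behind it also appears in [4, 7]. The step we believe to be new is the averaging over time in eqns. 5 and 6, which takes the place of the descent analysis.

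## 2. NORMALIZATION AND MINIMAL COVERS

Write $e=(i_1,\dots,i_n)$ for a tuple, and let $E=\{e: K^{(0)}_e>0\}$. Products, quotients, powers and logarithms of vectors are taken entry by entry. For $\mathbf x\in R^m$ with $\mathbf x\ge0$, put

$$|\mathbf x|=\sum_i x_i,\qquad \gamma_e(\mathbf x)=(x_{i_1}\cdots x_{i_n})^{1/n}.$$

Then $\gamma_e(\mathbf{xy})=\gamma_e(\mathbf x)\gamma_e(\mathbf y)$, and eqn. 1 reads $K_e^{(t+1)}=K_e^{(t)}/\gamma_e(\mathbf a^{(t)})$. By induction, every iterate is super-symmetric with support $E$, and $\mathbf a^{(t)}>0$. Multiplying consecutive steps gives

$$K^{(s)}_e/K^{(t)}_e=\gamma_e\big(\mathbf a^{(s)}\cdots\mathbf a^{(t-1)}\big),\qquad e\in E,\ s<t. \tag{2}$$

We say that an array $A$ *has slice sums* $\mathbf a$ if $\sum_{e:\,i_j=i}A_e=a_i$ for every index $i$ and every position $j$. By super-symmetry, $K^{(t)}$ has slice sums $\mathbf a^{(t)}$. For any array with slice sums $\mathbf a$, collecting the coefficient of each $x_i$ gives

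$$\sum_e A_e\,\frac{x_{i_1}+\dots+x_{i_n}}{n}=\sum_i a_ix_i,\qquad \mathbf x\in R^m. \tag{3}$$

In particular, $\sum_eA_e=|\mathbf a|$.

Call $\mathbf x\ge0$ a *cover* if $\gamma_e(\mathbf x)\ge1$ for all $e\in E$. The all-ones vector $\mathbf 1$ is a cover, and the covers of sum at most $m$ form a compact set. Hence there is a cover of least sum, which we call *minimal*. Fix any minimal cover $\mathbf h$ and let $\tau=|\mathbf h|$, so that $0<\tau\le m$. One normalization step brings the total mass of an array to at most $\tau$:

PROPOSITION 1. *If $A\ge0$ vanishes outside $E$ and has slice sums $\mathbf a>0$, then $\sum_e A_e/\gamma_e(\mathbf a)\le\tau$.*

**Proof:** Use $\gamma_e(\mathbf h)\ge1$ on $E$, and then AM-GM together with eqn. 3:

$$\sum_e\frac{A_e}{\gamma_e(\mathbf a)}\le\sum_eA_e\,\gamma_e(\mathbf h/\mathbf a)\le\sum_i a_i\,\frac{h_i}{a_i}=\tau.\qquad\square$$

Taking $A=K^{(t-1)}$, we obtain

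$$|\mathbf a^{(t)}|=\sum_eK_e^{(t)}\le\tau,\qquad t\ge1. \tag{4}$$

Thus the arithmetic mean of $\mathbf a^{(1)},\dots,\mathbf a^{(T)}$ has sum at most $\tau$. On the other hand, eqn. 2 shows that for large $T$ their geometric mean is nearly a cover, so its sum cannot be much less than $\tau$. The AM-GM inequality over time is therefore nearly tight, and this is what drives the main result:

PROPOSITION 2. *Let $K^{(0)}\ge0$ be super-symmetric with no vanishing slice. Then the iterates of eqn. 1 converge to a super-symmetric array $F$ with slice sums $\mathbf h$. The limit is hyper-stochastic if and only if $K^{(0)}$ is feasible.*

**Proof:** The three steps are given in Appendix A. □

Feasibility holds if all diagonal entries $K^{(0)}_{i,\dots,i}$ are positive, as the identity array shows. It also holds if $m\ge n$ and all entries with distinct indices are positive, as a suitable constant on those entries shows. In the pairwise case, Birkhoff's theorem makes it equivalent to the condition of [16], namely that $\prod_iK^{(0)}_{i,\sigma(i)}>0$ for some permutation $\sigma$.

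The normalized array is described in [15] as the hyper-stochastic array closest to the input. Appendix B derives the precise form of this statement from Proposition 2.

## 3. EXAMPLES

We first show that feasibility cannot be omitted. Take

$$K^{(0)}=\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix}.$$

Then $K^{(t)}=K^{(0)}/\sqrt2$ for all $t\ge1$. The row sums of the limit are $(\sqrt2,1/\sqrt2,1/\sqrt2)$. As Proposition 2 predicts, this vector minimizes $x_1+x_2+x_3$ over $\mathbf x\ge0$ subject to $x_1x_2\ge1$ and $x_1x_3\ge1$. For general $n$, let $m=n+1$ and let $E$ consist of the orderings of $\{1,\dots,n-1,n\}$ and $\{1,\dots,n-1,n+1\}$. Every iterate satisfies $a_1=a_n+a_{n+1}$, so the slice sums cannot all tend to one.

Next we give feasible inputs on which the hyper-permanent

$$\sum_{\sigma_2,\dots,\sigma_n\in S_m}\ \prod_{i=1}^mK_{i,\sigma_2(i),\dots,\sigma_n(i)}$$

vanishes. Let $n=3$ and $m=6$, and let $E$ consist of the orderings of the triples $123$, $145$, $246$, $356$ (the Pasch configuration). Each point lies in two triples, so the array equal to $1/4$ on $E$ and zero elsewhere is hyper-stochastic. A non-zero term of the hyper-permanent would use the four triples with integer multiplicities $w_1,\dots,w_4$, covering each point three times. Any two triples share a point, so $w_p+w_q=3$ for all $p\ne q$. This forces $w_p=3/2$, which is impossible. The hyper-permanent is therefore zero throughout the iteration, while Proposition 2 gives a hyper-stochastic limit for every input with this support.

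Finally, entries may tend to zero. For $K^{(0)}=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, the only doubly-stochastic matrix vanishing outside $E$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, which must then be the limit. Such inputs need no separate treatment in Appendix A, because it never takes the logarithm of a limiting entry.

## APPENDIX

## A. PROOF OF CONVERGENCE: AVERAGING OVER TIME

We prove Proposition 2.

**The slice sums converge.** Let $c=\min_{e\in E}K^{(1)}_e/\tau>0$. Fix $T\ge1$, and let $\mathbf g$ be the entrywise geometric mean of the $T$ vectors $\sqrt{\mathbf h\,\mathbf a^{(t)}}$, $t=1,\dots,T$. For $e\in E$, eqns. 2 and 4 give

$$\gamma_e(\mathbf g)^{2T}=\gamma_e(\mathbf h)^T\,\frac{K_e^{(1)}}{K_e^{(T+1)}}\ge c. \tag{5}$$

Thus $c^{-1/(2T)}\mathbf g$ is a cover, and the minimality of $\tau$ gives $|\mathbf g|\ge c^{1/(2T)}\tau$. Now expand the squares below, and apply eqn. 4 and AM-GM over $t$:

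$$\begin{aligned}
\sum_{t=1}^T\big\|\sqrt{\mathbf a^{(t)}}-\sqrt{\mathbf h}\big\|_2^2
&=\sum_{t=1}^T\big(|\mathbf a^{(t)}|+\tau\big)-2\sum_i\sum_{t=1}^T\sqrt{h_ia_i^{(t)}}\\
&\le 2T\tau-2T|\mathbf g|\\
&\le 2T\tau\big(1-c^{1/(2T)}\big)\ \le\ \tau\log(1/c).
\end{aligned} \tag{6}$$

The last step uses $1-y\le-\log y$. The bound does not depend on $T$, so the terms of the series tend to zero. Hence $\mathbf a^{(t)}\to\mathbf h$.

**The arrays converge.** The iterates are bounded by eqn. 4, so it suffices to show that any two limit points $L$ and $M$ coincide. Both vanish outside $E$ and have slice sums $\mathbf h$, so $L-M$ has slice sums $\mathbf 0$. For $s<t$, apply eqn. 3 to $L-M$ with $\mathbf x=\log(\mathbf a^{(s)}\cdots\mathbf a^{(t-1)})$. By eqn. 2, the result is

$$\sum_{e\in E}(L_e-M_e)\big(\log K_e^{(s)}-\log K_e^{(t)}\big)=0. \tag{7}$$

Choose $s<t$ with $K^{(s)}$ so close to $L$, and $K^{(t)}$ so close to $M$, that $K_e^{(s)}-K_e^{(t)}$ has the sign of $L_e-M_e$ whenever $L_e\ne M_e$. Every such $e$ contributes a strictly positive term to eqn. 7, and all other terms are zero. Hence there is no such $e$, and $L=M$. The iterates therefore have a limit $F$, which is non-negative and super-symmetric, vanishes outside $E$, and has slice sums $\mathbf h$.

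**The limit is hyper-stochastic exactly for feasible inputs.** If a hyper-stochastic array $H$ vanishes outside $E$, then Proposition 1 with $A=H$ gives $m\le\tau$. So $\mathbf 1$ is a minimal cover, and the argument above with $\mathbf h=\mathbf 1$ shows that $F$ is hyper-stochastic. Conversely, if $F$ is hyper-stochastic, then $F$ itself shows that the input is feasible. □

## B. THE LIMIT AS A CLOSEST ARRAY

This appendix records a known property of the limit [5, 7], with the usual argument. It plays no part in the proof of convergence. For $A\ge0$ and $B$ positive on $E$, let

$$D(A\|B)=\sum_{e\in E}\Big(A_e\log\frac{A_e}{B_e}-A_e+B_e\Big),$$

where $0\log0=0$. Each term is non-negative because $\log y\le y-1$.

PROPOSITION 3. *Among the arrays $A\ge0$ that vanish outside $E$ and have slice sums $\mathbf h$, the limit $F$ is the unique minimizer of $D(A\|K^{(0)})$.*

**Proof:** By eqns. 2 and 3, the sum $\sum_{e\in E}A_e\log(K_e^{(t)}/K_e^{(0)})$ takes the same value for all these arrays, including $F$. Therefore

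$$D(A\|K^{(0)})-D(F\|K^{(0)})=D(A\|K^{(t)})-D(F\|K^{(t)})\ge-D(F\|K^{(t)}).$$

Since $K^{(t)}\to F$, each term of $D(F\|K^{(t)})$ tends to zero, so $F$ is a minimizer. It is the only one because $D(\cdot\|K^{(0)})$ is strictly convex. □
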